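\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[bookmarks=true]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\inter}{\mathrm{int}}
\spnewtheorem{requirement}{Requirement}{\bfseries}{\itshape}
\renewenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\enspace}{\qed\par\smallskip}

\begin{document}
\title{On the Number of Agents Needed to Cover Partially Observed Orthogonal Worlds with Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Agents Needed to Cover Partially Observed Orthogonal Worlds}
\institute{}
\maketitle

\begin{abstract}
We consider the Partially Observable Cooperative Guard Art Gallery Problem in orthogonal worlds with $n$ corners and $h\ge1$ holes, where the CADENCE algorithms use at most $\frac n2+h-2$ agents. We give an algorithm that uses at most $\frac n2-1$ agents, whatever the number of holes. This is optimal among deterministic algorithms that never move or withdraw a deployed agent: for every $h\ge1$, each of them needs $\frac n2-1$ agents for infinitely many $n$. We also show that $\frac{n-h}{2}-O(\sqrt h)$ agents can be necessary even when the world is known in advance.
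\end{abstract}

\section{Introduction}
A mobile ad hoc network (MANET) sent into a mine or a damaged building must map its surroundings while keeping its members in line-of-sight contact. The \emph{Partially Observable Cooperative Guard Art Gallery Problem} (POCGAGP) of Meriaux et al.~\cite{meriaux2025} models this task. Agents may be placed only at points that have already been seen, they must remain connected to a fixed deployment point, and no point may be lost from view. The question is how many agents it takes to see the whole environment.

For orthogonal worlds with $n$ corners and $h$ holes, the CADENCE algorithms use at most $\frac n2+h-2$ agents~\cite{meriaux2025,meriaux2026}. They occupy $270^\circ$ corners and skip one corner of each hole. Later work tunes the order of deployment and keeps the same bound~\cite{benmansour}. Related distributed deployments are known for orthogonal worlds without holes~\cite{ganguli}, and for arbitrary polygons with holes, where $\lfloor\frac{n+2h-1}{2}\rfloor$ agents~\cite{obermeyer} and later $\lfloor\frac{n+h-2}{2}\rfloor$ agents~\cite{augustine} were shown to suffice. Each of these bounds for worlds with holes grows with $h$.

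In a known orthogonal world without holes, the tight bound for connected guards is $\frac n2-2$. It is due to Hern\'andez-Pe\~nalver, and Pinciu~\cite{pinciu} gave a coloring proof. With holes, one color class of a convex quadrangulation~\cite{kkk} gives $\frac n2$ connected guards, but this construction starts from the complete map. The stronger bound $\frac n2-h$ is stated in~\cite{pinciu}; we will see that it does not hold in general.

This paper has three results. First, we remove the dependence on $h$: the POCGAGP can be solved in every orthogonal world with at most $\frac n2-1$ agents (Theorem~\ref{thm:upper}). This improves the CADENCE bound for all $h\ge2$, for instance from $3h$ to $2h+1$ in a rectangle with $h$ rectangular holes. The corners we use are those of two opposite floodlight placement rules of Abello et al.~\cite{abello}. We show that they can be recognized from a single view and reached from one another online.

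Second, we prove a matching lower bound for deterministic algorithms that never move or withdraw an agent, a class that contains the deterministic versions of our algorithm and of CADENCE as analyzed in~\cite{meriaux2026} (Theorem~\ref{thm:lower}). For every $h\ge1$, such an algorithm needs $\frac n2-1$ agents for infinitely many $n$, and $\frac n2-2$ agents for every even $n\ge16h-4$. This holds even if agents may stand away from corners.

Third, we construct worlds in which every connected covering set has at least $\frac{n-h}2-O(\sqrt h)$ points (Theorem~\ref{thm:offline}). This limits what any algorithm can gain by relocating agents, and it gives a counterexample to the bound $\frac n2-h$.

\section{Mathematical Background}

\begin{definition}[Orthogonal world]
An \textbf{orthogonal world} is a set $W=P_0\setminus\bigcup_{i=1}^h\inter(P_i)$, where $P_0,\dots,P_h$ are closed simple polygons with axis-parallel edges and the \textbf{holes} $P_1,\dots,P_h$ are pairwise disjoint subsets of $\inter(P_0)$. The \textbf{corners} and \textbf{edges} of $W$ are those of $P_0,\dots,P_h$, and $n$ is the number of corners. Each corner joins a horizontal edge to a vertical one, at an angle of $90^\circ$ or $270^\circ$ in $W$.
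\end{definition}

\begin{definition}[Field of view, Visibility graph]
A point $p$ \textbf{sees} $q$ if $\overline{pq}\subseteq W$, and it sees a set if it sees at least one point of that set. The \textbf{field of view} $F(S)$ of a finite set $S\subset W$ consists of the points seen by some member of $S$, and $S$ \textbf{covers} $W$ if $F(S)=W$. We write $F(p)$ for $F(\{p\})$. The \textbf{visibility graph} $G(S)$ joins the members of $S$ that see each other. We call $S$ \textbf{connected} if $G(S)$ is connected.
\end{definition}

\begin{remark}
The sets $W$ and $F(S)$ are closed, and $\inter(W)$ is connected and dense in $W$. Near any $p\in W$, the world is a union of some of the four closed quadrants at $p$, which we call NE, NW, SW and SE.
\end{remark}

\begin{definition}[Linked points]
Let $x(p),y(p)$ be the coordinates of $p$. We write $p\prec q$ if $x(p)<x(q)$ and $y(p)<y(q)$, and then $[p,q]$ is the closed axis-parallel rectangle with opposite corners $p$ and $q$. If $[p,q]\subseteq W$, we say that $p$ and $q$ are \textbf{linked}. Linked points see each other.
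\end{definition}

\section{The Deployment Problem (POCGAGP)}\label{sec:model}
We use the World Coverage Algorithms of~\cite{meriaux2026}. The input is a world $W$ and a deployment point $x_d\in W$, which is not counted as an agent. A state consists of $x_d$, a finite set $\A$ of agents, and the known region $\F=F(\A\cup\{x_d\})$. An algorithm is a rule $\tau$, independent of $W$, that maps a state to the next set of agents $\A^+=\tau(x_d,\A,\F)\subseteq\F$. A run starts from $\A=\emptyset$ and is stopped as soon as $\F=W$. It must meet the following requirements.

\begin{requirement}[Connectivity]\label{req:conn}
The graph $G(\A\cup\{x_d\})$ is connected in every state.
\end{requirement}
\begin{requirement}[Monotone coverage]\label{req:cov}
Every step satisfies $\F\subseteq F(\A^+\cup\{x_d\})$.
\end{requirement}
\begin{requirement}[Budgets]
Every state has at most $N_{\max}$ agents, and $\F=W$ after at most $T_{\max}$ steps. Both budgets may depend on $W$.
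\end{requirement}

We call an algorithm \textbf{non-relocating} if $\A\subseteq\A^+$ at every step. Such an algorithm always meets Requirement~\ref{req:cov}.

\begin{remark}\label{rem:view}
The state determines the view of each $a\in\A\cup\{x_d\}$. Indeed, $F(a)\subseteq\F\subseteq W$ gives $F(a)=\{q:\overline{aq}\subseteq\F\}$.
\end{remark}

\section{Deployment at Marked Corners}
\subsection{The Algorithm}

\begin{definition}[Marked corner, Link graph]
A corner is \textbf{marked} if it is a $90^\circ$ corner at which $W$ occupies the NE or SW quadrant, or a $270^\circ$ corner at which $W$ lacks the NW or SE quadrant. Let $M_W$ be the set of marked corners. The \textbf{link graph} has vertex set $M_W$ and joins every linked pair.
\end{definition}

Marked corners and links are preserved by a half-turn and by the reflection that exchanges the two coordinates.

We will need $W$ to contain, near $x_d$, the NE or SW quadrant at $x_d$. This fails only if $x_d$ is an unmarked $90^\circ$ corner. The algorithm can read this from $F(x_d)$, and in that case it works throughout in the mirrored coordinates $(-x,y)$. We therefore assume that one of these two quadrants is present.

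\begin{algorithm}
\caption{Deployment at marked corners}\label{alg:marked}
\begin{algorithmic}[1]
\State \textbf{Input:} an unknown orthogonal world $W$ and a point $x_d\in W$.
\State $\A\gets\emptyset$;\quad $\F\gets F(x_d)$
\While{$\F\ne W$}
\State Pick any $c\in M_W\setminus\A$ that is linked to a member of $\A\cup\{x_d\}$
\State $\A\gets\A\cup\{c\}$;\quad $\F\gets\F\cup F(c)$
\EndWhile
\State \textbf{Output:} $\A$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every orthogonal world with $n$ corners, every deployment point, and all choices in line~4, Algorithm~\ref{alg:marked} solves the POCGAGP with $N_{\max}=T_{\max}=\frac n2-1$. It is non-relocating, and the candidates in line~4 are determined by the state $(x_d,\A,\F)$.
\end{theorem}

\begin{proof}
We use the results proved in the rest of this section. The candidates are determined by the state by Remark~\ref{rem:view} and Lemma~\ref{lem:detect}. At the first step there is a candidate by Lemma~\ref{lem:quadrant}. Whenever $\F\ne W$, Proposition~\ref{prop:count} and Theorem~\ref{thm:cover} give $|\A|\le|M_W|-2=\frac n2-2$. So at each later step $\A$ is a non-empty proper subset of $M_W$. The link graph is connected by Theorem~\ref{thm:conn}, so some link leaves $\A$ and provides a candidate. Hence $\F=W$ after at most $\frac n2-1$ steps. Each new agent sees an earlier member of the network, which gives Requirement~\ref{req:conn}.
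\end{proof}

\begin{remark}
The test in line~3 is part of the model of Section~\ref{sec:model}. Without it, the algorithm can stop when no candidate is left, and it then uses $\frac n2$ agents. For $h=0$, the CADENCE bound $\frac n2-2$ remains the better one.
\end{remark}

\begin{proposition}\label{prop:count}
Every edge of $W$ has exactly one marked endpoint, and $|M_W|=\frac n2$. The marked endpoint is the right one if $W$ lies below the edge, and the top one if $W$ lies to its left.
\end{proposition}
\begin{proof}
Suppose that $W$ lies below the edge. At the right endpoint, $W$ either occupies only the SW quadrant or lacks only the NW quadrant, so this endpoint is marked. At the left endpoint, $W$ occupies only the SE quadrant or lacks only the NE quadrant, so it is unmarked. The other three kinds of edges follow by the two symmetries. Finally, there are $\frac n2$ horizontal edges, and each corner lies on exactly one of them.
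\end{proof}

\begin{lemma}\label{lem:detect}
The set of marked corners linked to a point $a\in W$ is determined by $a$ and $F(a)$. A point $c$ linked to $a$ is a marked corner if and only if the angle of $F(a)$ at $c$ is not $180^\circ$, $270^\circ$ or $360^\circ$.
\end{lemma}
\begin{proof}
By symmetry, consider points $c\succ a$. We have $[a,c]\subseteq W$ if and only if $[a,c]\subseteq F(a)$, so it suffices to prove the second statement. Let $c$ be linked to $a$. Then $W$ contains the SW quadrant near $c$. A segment from $a$ to a point close to $c$ stays in $[a,c]$ until it is close to $c$, so only the shape of $W$ at $c$ can obstruct it.

If $c$ is not a marked corner, then it lies in $\inter(W)$, or in the interior of an edge, or $W$ lacks exactly the NE quadrant at $c$. In these cases $a$ sees all of $W$ near $c$, and the angle is $360^\circ$, $180^\circ$ or $270^\circ$. If $c$ is a marked $90^\circ$ corner, the angle is $90^\circ$. If $c$ is a marked $270^\circ$ corner, the missing quadrant hides the part of the NE quadrant on one side of the line $ac$. The angle then lies strictly between $180^\circ$ and $270^\circ$.
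\end{proof}

\subsection{Coverage and Connectivity}
We first show that the marked corners cover the world with one corner to spare.

\begin{theorem}\label{thm:cover}
Let $W$ be an orthogonal world and $c\in M_W$. Then $M_W\setminus\{c\}$ covers $W$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:quadrant} below, every $p\in\inter(W)$ is linked to two marked corners $a\prec p\prec b$. At least one of them differs from $c$. So the closed set $F(M_W\setminus\{c\})$ contains $\inter(W)$, and hence $W$.
\end{proof}

\begin{lemma}\label{lem:quadrant}
If $W$ contains the NE quadrant near $p$, then $p$ is linked to a marked corner $b\succ p$. If it contains the SW quadrant near $p$, then $p$ is linked to a marked corner $a\prec p$.
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first statement. Take a small rectangle in $W$ with bottom-left corner $p$. Raise its top side as far as possible within $W$, and then push its right side as far as possible. The top side of the resulting rectangle $[p,r]$ shares a segment of positive length with an edge $e$, and its right side shares one with an edge $f$. The right endpoint of $e$ and the top endpoint of $f$ are marked by Proposition~\ref{prop:count}, and both are $\succ p$. If both lay outside $[p,r]$, then $e$ and $f$ would cross at $r$. So one of them lies in $[p,r]$ and is linked to $p$.
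\end{proof}

\begin{definition}[Rising path]
A path is \textbf{rising} if both coordinates increase strictly along it and it lies in $\inter(W)$, except possibly at its endpoints.
\end{definition}

\begin{theorem}\label{thm:conn}
The link graph of an orthogonal world is connected.
\end{theorem}
\begin{proof}
Let $p\in\inter(W)$. Call a marked corner a \emph{predecessor} of $p$ if a rising path leads from it to $p$, and a \emph{successor} if a rising path leads from $p$ to it. Lemma~\ref{lem:quadrant} gives marked corners $a\prec p\prec b$ linked to $p$. The segments $\overline{ap}$ and $\overline{pb}$ are rising, so $p$ has a predecessor and a successor. Every predecessor is joined to every successor by a rising path through $p$. By Lemma~\ref{lem:rising} below, all of them lie in one component $K(p)$ of the link graph.

For $p'$ close to $p$, the segment $\overline{ap'}$ is still rising, so $K(p')=K(p)$. Thus $K$ is locally constant on the connected set $\inter(W)$, and so it is constant. Near any marked corner, $W$ contains the NE or SW quadrant. Hence each marked corner is a predecessor or successor of some $p$, and lies in this one component.
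\end{proof}

\begin{lemma}\label{lem:rising}
Two marked corners $a\prec b$ joined by a rising path $\gamma$ lie in the same component of the link graph.
\end{lemma}
\begin{proof}
Let $R=\inter([a,b])$. We use induction on the number of corners of $W$ in $R$. If $R\subseteq W$, then $a$ and $b$ are linked. Otherwise $R\setminus W$ has a point above or below $\gamma$, and by symmetry we may assume that it has one below. Let $O$ be the closure of the part of $R\setminus W$ below $\gamma$.

Cutting $R$ along the lines through all edges of $W$ shows that $O$ is a finite union of rectangles of positive area. It is disjoint from $\gamma$. Indeed, the inner points of $\gamma$ lie in $\inter(W)$, and so do the points of $R$ near $a$ or $b$, because $\gamma$ enters the corresponding quadrants. Choose $c\in O$ maximizing $y(c)-x(c)$.

\smallskip
\noindent\textbf{Claim 1.} \emph{The point $c$ lies in $R$ and is a marked corner.}

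The point $c$ is the top-left corner of one of the rectangles of $O$, so $x(c)<x(b)$ and $y(c)>y(a)$. It lies strictly below $\gamma$, so also $x(c)>x(a)$ and $y(c)<y(b)$. Hence $c\in R$, and near $c$ the set $O$ is the closure of the complement of $W$. It contains the SE quadrant at $c$. It contains none of the other three, since each has points with larger $y-x$. So $c$ is marked.

\smallskip
\noindent\textbf{Claim 2.} \emph{There are rising paths from $a$ to $c$ and from $c$ to $b$.}

Let $u$ be the point of $\gamma$ at height $y(c)$. The points strictly between $u$ and $c$ lie in $R$, below $\gamma$, and outside $O$. Hence $\overline{uc}\setminus\{c\}\subset\inter(W)$. Near $c$, the open SW quadrant also lies in $\inter(W)$. So $\overline{u'c}$ is rising for every point $u'$ of $\gamma$ slightly before $u$, and we follow $\gamma$ from $a$ to $u'$ and then this segment. The path from $c$ to $b$ is obtained in the same way from the vertical segment joining $c$ to $\gamma$ and the NE quadrant at $c$.

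\smallskip
The interiors of $[a,c]$ and $[c,b]$ lie in $R\setminus\{c\}$, so each contains fewer corners than $R$. By induction, $a$, $c$ and $b$ lie in one component.
\end{proof}

\section{A Matching Lower Bound Without Relocation}

\begin{theorem}\label{thm:lower}
Fix $h\ge1$ and a deterministic non-relocating algorithm that covers every orthogonal world from every deployment point.
\begin{enumerate}
\item For every $m\ge2$, there are an orthogonal world with $h$ holes and $n$ corners, where $4m+10(h-1)\le n\le4m+16(h-1)$, and a deployment point, for which the algorithm uses at least $\frac n2-1$ agents.
\item For every even $n\ge16h-4$, there are an orthogonal world with $h$ holes and exactly $n$ corners, and a deployment point, for which it uses at least $\frac n2-2$ agents.
\end{enumerate}
\end{theorem}

In particular, the best guarantee of the form $\frac n2+f(h)$ for these algorithms has $f(h)=-1$ for every $h\ge1$. As is usual in online exploration (see, e.g.,~\cite{fekete}), the proof uses an adversary that edits the unseen part of the world. The difficulty is to add a hole while still forcing one agent for every two new corners.

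\subsection{Hidden Changes and Thin Corridors}
Fix the algorithm. In a run, let $p_0=x_d$ and list the agents $p_1,p_2,\dots$ in order of deployment, ordering agents of the same step lexicographically. Put $F_k=F(\{p_0,\dots,p_k\})$, so that $p_{k+1}\in F_k$. A set is \textbf{hidden} at time $k$ if it is disjoint from $F_k$. The agent $p_{k+1}$ \textbf{reveals} a set that is hidden at time $k$ but not at time $k+1$.

\begin{lemma}\label{lem:change}
Let $W$ and $W'$ be orthogonal worlds that meet a closed rectangle $Q$ and agree outside $\inter(Q)$. If $Q$ is hidden at time $k$ in $W$, then the runs from $x_d$ in $W$ and $W'$ have the same $p_1,\dots,p_{k+1}$ and the same $F_0,\dots,F_k$.
\end{lemma}
\begin{proof}
Let $i\le k$. A segment from $p_i$ in $W$ avoids $Q$, so it lies in $W'$. If a segment from $p_i$ in $W'$ met $Q$, then $p_i$ would see its first point of $Q$ in $W$ as well, which is impossible. So $p_i$ has the same view in both worlds. By induction, the algorithm receives the same states and makes the same choices until it has placed $p_{k+1}$. Neither run stops earlier, since $Q$ contains unseen points of both worlds.
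\end{proof}

\begin{definition}[Corridor, Gate, Chamber]
A \textbf{corridor} is a sequence, possibly cyclic, of alternately horizontal and vertical rectangles in $W$, called \textbf{legs}. Consecutive legs overlap at their ends in the shape of an L, and other pairs are disjoint. The border of their union lies in $\partial W$, except possibly at the two ends of the corridor, which are then called \textbf{open}. Each leg has a chosen cross-section away from its ends, its \textbf{gate}. The closed part of the corridor between two consecutive gates is a \textbf{chamber}. The corridor is \textbf{separated} if every point of $W$ that sees two gates lies in a chamber bounded by these two gates.
\end{definition}

\begin{remark}\label{rem:thin}
Suppose that a leg has width $\varepsilon$ and is bounded by two edges for a distance $d$ on each side of its gate. A point that sees the gate either lies in the leg, or sees the gate along a segment of slope at most $\varepsilon/d$ relative to the leg. At an end that is not open, such a segment is stopped by $\partial W$. So the point lies within $O(\varepsilon)$ of the \textbf{axis} of the leg, meaning the segment to which the leg shrinks as $\varepsilon\to0$, extended to a ray at an open end. The constant depends only on $d$ and the diameter of $W$. Consequently, a corridor whose non-consecutive axes are disjoint is separated once it is thin enough: a point close to two consecutive axes is close to their bend, and so lies in their chamber.
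\end{remark}

\begin{lemma}\label{lem:gate}
Each agent reveals at most one gate of a separated corridor.
\end{lemma}
\begin{proof}
If $p_{k+1}$ sees two gates, it lies in their chamber. It is seen by some $p_i$ with $i\le k$. If $p_i$ is also in the chamber, then it lies in one of the two legs and sees the gate of that leg. Otherwise $\overline{p_ip_{k+1}}$ enters the chamber through one of the two gates. In both cases one of these gates is not hidden at time $k$.
\end{proof}

\subsection{Adding the Holes}

\begin{definition}[Critical pair]
Let $W$ be an orthogonal world with $n$ corners and a fixed deployment point. The pair $(W,k)$ is \textbf{critical} if $k\ge\frac n2-2$ and some point in the interior of an edge is hidden at time $k$.
\end{definition}

If $(W,k)$ is critical, the algorithm uses at least $k+1\ge\frac n2-1$ agents in $W$.

\begin{remark}\label{rem:witness}
We obtain critical pairs from families of \textbf{witnesses}, each of which is a gate or a point in the interior of an edge. Suppose that $u\ge1$ witnesses are hidden at time $j$, that
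\begin{equation}\label{eq:inv}
j+u\ge\tfrac n2-1,
\end{equation}
and that each later agent reveals at most one of them. Then a witness is still hidden at time $j+u-1$. The endpoints of a gate lie in the interiors of edges, so $(W,j+u-1)$ is critical.
\end{remark}

\begin{lemma}\label{lem:hole}
If there is a critical pair whose world has $n$ corners and $h$ holes, then there is one whose world has $h+1$ holes and either $n+10$ or $n+16$ corners.
\end{lemma}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.58]
\begin{scope}
\fill[black!20] (-1.6,0)--(1.7,0)--(1.7,-2.3)--(4.3,-2.3)--(4.3,0)--(6.2,0)--(6.2,-2.9)--(-1.6,-2.9)--cycle;
\draw[thick] (-1.6,0)--(1.7,0)--(1.7,-2.3)--(4.3,-2.3)--(4.3,0)--(6.2,0);
\filldraw[fill=black!20,thick] (0,0.3)--(2,0.3)--(2,-2)--(4,-2)--(4,2)--(0,2)--cycle;
\draw[red,very thick] (4,-1)--(4.3,-1) (3,-2)--(3,-2.3) (1.7,-1)--(2,-1) (1,0)--(1,0.3);
\draw[blue,very thick] (0,0)--(0,1);
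\fill[blue] (0,1) circle (0.1) node[above left]{$w$};
\node[blue,left] at (0,0.45) {$\sigma$};
\fill (5.7,0.6) circle (0.1) node[above]{$p$};
\node at (2.6,1) {$H$};
\node at (2.3,-3.6) {(a)};
\end{scope}
\begin{scope}[xshift=10cm]
\fill[black!20] (-1.8,0)--(-0.15,0)--(-0.15,-2.15)--(0.65,-2.15)--(0.65,0)--(1.7,0)--(1.7,-2.3)--(4.3,-2.3)--(4.3,0)--(6,0)--(6,-2.9)--(-1.8,-2.9)--cycle;
\draw[thick] (-1.8,0)--(-0.15,0)--(-0.15,-2.15)--(0.65,-2.15)--(0.65,0)--(1.7,0)--(1.7,-2.3)--(4.3,-2.3)--(4.3,0)--(6,0);
\filldraw[fill=black!20,thick] (0,-2)--(0.5,-2)--(0.5,0.3)--(2,0.3)--(2,-2)--(4,-2)--(4,2)--(0,2)--cycle;
\draw[red,very thick] (4,-1)--(4.3,-1) (3,-2)--(3,-2.3) (1.7,-1)--(2,-1) (1,0)--(1,0.3) (0.5,-1)--(0.65,-1) (0.25,-2)--(0.25,-2.15) (-0.15,-1)--(0,-1);
\fill (-1.3,0.15) circle (0.1) node[above]{$q$};
\node at (2.2,1) {$H\cup T$};
\node at (2.1,-3.6) {(b)};
\end{scope}
\end{tikzpicture}
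\caption{The worlds (a) $W'$ and (b) $W''$ of Lemma~\ref{lem:hole}, not to scale. Gates are red.}
\label{fig:hole}
\end{figure}

\begin{proof}
Let $(W,k)$ be critical, with hidden point $z$. After increasing $k$, we may assume that $p=p_{k+1}$ is the first agent to see $z$. A neighborhood of $z$ is hidden at time $k$, since $F_k$ is closed. In this neighborhood, take a small square $Q$ centered on the edge through $z$, such that the projections of $Q$ and $p$ onto the line of that edge are disjoint. We describe the construction in coordinates where
\begin{equation}\label{eq:coords}
Q=[-5,5]^2,\qquad W\cap Q=Q\cap\{y\ge0\},\qquad x(p)>5 .
\end{equation}
For small $\varepsilon>0$, let
\[
N=[2-\varepsilon,4+\varepsilon]\times[-2-\varepsilon,0],\qquad
H=\big([0,4]\times[\varepsilon,2]\big)\cup\big([2,4]\times[-2,2]\big),
\]
and put $W'=(W\cup N)\setminus\inter(H)$ (Figure~\ref{fig:hole}a). The notch $N$ adds four corners and the hole $H$ adds six. Between them runs a corridor with two open ends and the following legs.
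\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{Leg}&\text{Gate}&\text{Axis}\\[2pt]
L_1=[4,4+\varepsilon]\times[-2-\varepsilon,0]&g_1:\ y=-1&\{4\}\times[-2,\infty)\\
L_2=[2-\varepsilon,4+\varepsilon]\times[-2-\varepsilon,-2]&g_2:\ x=3&[2,4]\times\{-2\}\\
L_3=[2-\varepsilon,2]\times[-2-\varepsilon,\varepsilon]&g_3:\ y=-1&\{2\}\times[-2,0]\\
L_4=[0,2]\times[0,\varepsilon]&g_4:\ x=1&(-\infty,2]\times\{0\}
\end{array}
\]
By Remark~\ref{rem:thin}, we can fix $\varepsilon<\frac1{10}$ so that the corridor is separated and every point that sees a gate is within $\frac1{10}$ of the corresponding axis. Let $w=(0,1)$ and $\sigma=\{0\}\times[0,1]$. Our five witnesses are $g_1,\dots,g_4$ and $w$.

\smallskip
\noindent\textbf{Claim.} \emph{Let $q\in W'\setminus\sigma$.
\begin{enumerate}
\item[(i)] If $q$ sees $w$, then $x(q)\le0$ and $q$ sees none of $g_1,g_2,g_3$.
\item[(ii)] If $q$ sees $\sigma$ and $x(q)>0$, then $q$ sees $g_4$.
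\item[(iii)] If $q$ sees $\sigma$ and $x(q)=0$, then $q$ sees $w$ and no gate.
\end{enumerate}}

For (i), the points just to the right of $w$ lie in $\inter(H)$, and the first three axes lie in $\{x\ge2\}$. For (ii), a segment in $W'$ that leaves $\sigma$ to the right runs inside $L_4$ until it ends or crosses $g_4$. In both cases $q$ sees $g_4$. For (iii), the points just below $\sigma$ are outside $W'$, so $q$ is above $w$ and sees it. Its distance from every axis exceeds $1$. This proves the claim.

\smallskip
By Lemma~\ref{lem:change}, the run in $W'$ also places $p_1,\dots,p_k,p$, and $Q$ is hidden at time $k$. Since $x(p)>5$, the agent $p$ sees no gate, and by (ii) it does not see $\sigma$. So $\sigma$ and all five witnesses are hidden at time $k+1$, and
\begin{equation}\label{eq:five}
(k+1)+5\ge\tfrac{n+10}2-1 .
\end{equation}
Let $q=p_{j+1}$ be the first agent that sees $\sigma$ in $W'$. Then $j\ge k+1$, and $q\notin\sigma$ because $q\in F_j$. No agent before $q$ sees $w$, so each of them reveals at most one witness by Lemma~\ref{lem:gate}.

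\smallskip
\noindent\textbf{Case 1:} $x(q)\ge0$. If $x(q)>0$, then $q$ sees $g_4$ but not $w$. If $x(q)=0$, it sees $w$ but no gate. In both cases $q$ reveals at most one witness, and afterwards $w$ and $g_4$ are not both hidden. By (i) and Lemma~\ref{lem:gate}, these are the only two witnesses that one agent could reveal together. So every agent after $p$ reveals at most one witness. By~\eqref{eq:five} and Remark~\ref{rem:witness}, $W'$ belongs to a critical pair.

\smallskip
\noindent\textbf{Case 2:} $x(q)<0$. Here $q$ might reveal both $w$ and $g_4$, so we change the world again. Let $u$ be the number of witnesses hidden at time $j$. They include $w$, and~\eqref{eq:five} gives $j+u\ge\frac{n+10}2-1$. The segment $\{0\}\times[-3,1]$ is hidden at time $j$, because it meets $W'$ only in $\sigma$. Hence $Q'=[-2\delta,2\delta]\times[-3,1]$ is hidden at time $j$ for some $\delta\in(0,\frac14)$. For $0<\eta<\delta$, let
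\[
N'=[-\eta,\delta+\eta]\times[-2-\eta,0],\qquad T=[0,\delta]\times[-2,\varepsilon],
\]
and put $W''=(W'\cup N')\setminus\inter(H\cup T)$ (Figure~\ref{fig:hole}b). This world has $h+1$ holes and $n+16$ corners, and it agrees with $W'$ outside $\inter(Q')$. The leg $L_4$ is shortened to $[\delta,2]\times[0,\varepsilon]$, and the corridor gains three legs of width $\eta$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{Leg}&\text{Gate}&\text{Axis}\\[2pt]
L_5=[\delta,\delta+\eta]\times[-2-\eta,\varepsilon]&g_5:\ y=-1&\{\delta\}\times[-2,\varepsilon]\\
L_6=[-\eta,\delta+\eta]\times[-2-\eta,-2]&g_6:\ x=\delta/2&[0,\delta]\times\{-2\}\\
L_7=[-\eta,0]\times[-2-\eta,0]&g_7:\ y=-1&\{0\}\times[-2,\infty)
\end{array}
\]
The lines of sight to $g_1,g_2,g_3$, and those to $g_4$ from the right, are unchanged. A point that sees $g_4$ from the left now lies in the chamber between $g_4$ and $g_5$, since $T$ closes $L_4$. A point that sees $g_5$, $g_6$ or $g_7$ is within $O(\eta)$ of the corresponding axis. So if $\eta$ is small enough in terms of $\delta$ and $|x(q)|$, the longer corridor is separated and $q$ sees none of its gates.

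By Lemma~\ref{lem:change}, the run in $W''$ also places $p_1,\dots,p_j,q$, with the same $F_j$. Take the seven gates as witnesses. At time $j+1$, the $u-1$ old gates that were hidden at time $j$ are still hidden, and so are the three new gates, which lie in $Q'$. Since
\[
(j+1)+(u+2)\ge\tfrac{n+16}2-1,
\]
Lemma~\ref{lem:gate} and Remark~\ref{rem:witness} show that $W''$ belongs to a critical pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Thicken the border of an orthogonal polygon with $2m$ corners into a thin cyclic corridor. This is a world with one hole and $4m$ corners. Put a gate in the middle of each of the $2m$ legs, and put $x_d$ on one gate. By Remark~\ref{rem:thin}, we may assume that the corridor is separated and that $x_d$ sees no other gate. Then~\eqref{eq:inv} holds with $j=0$ and $u=2m-1$, so this world belongs to a critical pair. Applying Lemma~\ref{lem:hole} $h-1$ times proves the first statement.

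For the second statement, take $m=2$. We obtain a critical pair $(W,k)$ with $h$ holes and $n_0\le16h-8$ corners. Write $n=n_0+2t+2$, where $t\ge1$. Choose $k$, $p$ and $Q$ as in~\eqref{eq:coords}. In the lower half of $Q$, dig a thin staircase corridor with $t$ legs that descends from the origin and is closed at its far end. This adds $2t+2$ corners and no hole. If the corridor is thin enough, it is separated and $p$ sees none of its gates. By Lemmas~\ref{lem:change} and~\ref{lem:gate}, the algorithm uses at least $k+1+t\ge\frac n2-2$ agents in the new world.
\end{proof}

\section{A Lower Bound for All Algorithms}
The adversary above exploits agents that must stay where they were placed. Our last bound applies to every algorithm, even one that is given the map.

\begin{theorem}\label{thm:offline}
For every $h\ge1$ and every even $n\ge4h+4$, there is an orthogonal world with $n$ corners and $h$ holes in which every connected covering set has at least $\frac{n-h}2-5\sqrt h-3$ points. If $h=k^2$ and $n=4h+4$, there is one in which every such set has at least $\frac12(k-1)(3k-1)$ points.
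\end{theorem}

At the end of a run, $\A\cup\{x_d\}$ is a connected covering set. So every algorithm needs at least $\frac{n-h}2-5\sqrt h-4$ agents in the worst case. For $k=5$, the theorem gives a world with $n=104$ and $h=25$ that needs $28$ connected guards, whereas the bound $\frac n2-h$ stated in~\cite{pinciu} equals $27$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.36]
\draw[thick] (-3,-1) rectangle (7,9);
\foreach \i in {0,1,2}{\foreach \j in {0,1,2}{
\filldraw[fill=black!20] ({2*\i-\j+0.07},{\i+2*\j+0.07}) rectangle ({2*\i-\j+1.93},{\i+2*\j+1.93});}}
\end{tikzpicture}
\caption{The world of Theorem~\ref{thm:offline} for $h=9$ and $n=40$.}
\label{fig:tiling}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Let $k=\lfloor\sqrt h\rfloor$. We start from a piece of the Pythagorean tiling (Figure~\ref{fig:tiling}), formed by the squares
\[
S_{ij}=[0,2]^2+i\,(2,1)+j\,(-1,2),\qquad 0\le i,j<k .
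\]
Let $X$ be a large rectangle around these squares, with their interiors removed. It contains $(k-1)^2$ closed unit squares, the \emph{rooms}, each enclosed by four of the $S_{ij}$. It also contains $2k(k-1)$ open unit segments, the \emph{slits}, along which two of the $S_{ij}$ touch. The rest of $X$ is the \emph{outer region}. The rooms and the outer region are pairwise disjoint closed sets.

The \emph{line} of a slit is the maximal segment of $X$ that contains it. Different slits have different lines. Indeed, the slit between $S_{ij}$ and $S_{i,j+1}$ is horizontal, at height $i+2j+2$. Any slit further right at that height has indices $(i+2s,j-s)$ with $s\ge1$, and then the interior of $S_{i+1,j}$ lies between the two. Vertical slits follow by a quarter-turn.

We now adjust $X$ to the given $n$ and $h$. Remove $h-k^2$ small disjoint open squares from the interior of the outer region, away from the lines. Let $t=\frac n2-2h-3\ge-1$. If $t=0$, cut a small square off one corner of the large rectangle. If $t\ge1$, attach to the outside of the rectangle a staircase path of $t$ segments, the \emph{tail}, whose first segment is perpendicular to the border and is not collinear with a slit. Let $W_\varepsilon$ be obtained from $X$ by moving the sides of each $S_{ij}$ inwards by $\varepsilon$ and thickening the tail by $\varepsilon$. For small $\varepsilon$, it is an orthogonal world with $n$ corners and $h$ holes. These worlds decrease to $X$ as $\varepsilon\to0$.

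\smallskip
\noindent\textbf{Claim 1.} \emph{If $W_\varepsilon$ has a connected covering set of at most $N$ points for arbitrarily small $\varepsilon$, then so does $X$.}

Pass to a sequence $\varepsilon\to0$ along which the sets have the same size, their points converge, and their visibility graphs are the same. A limit of segments in the $W_\varepsilon$ is a segment in $X$, so the limit set is connected in $X$. Each point of $X$ is seen by a point of the same index for infinitely many $\varepsilon$, and hence by its limit.

\smallskip
\noindent\textbf{Claim 2.} \emph{If $X$ has a connected covering set $S$ with $N$ points, then $2N\ge(k-1)(3k-1)+\max\{0,2t-1\}$.}

Call the following sets \emph{cells}: the rooms, the outer region, the lines, and the maximal segments of $X$ that contain a segment of the tail. A segment of $X$ that meets a slit, or the interior of a segment of the tail, lies in the corresponding cell. Any other segment of positive length lies in one room or in the outer region. So two points that see each other share a cell. Every cell has a point that belongs to no other cell, and therefore every cell meets $S$.

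It follows that the bipartite incidence graph of $S$ and the cells is connected. If there are $C$ cells, this graph has at least $N+C-1$ edges. A point lies in at most three cells: one horizontal segment, one vertical segment, and one room or the outer region. So $2N\ge C-1$. Without a tail,
\[
C-1=(k-1)^2+2k(k-1)=(k-1)(3k-1).
\]
A tail adds $t$ cells. Moreover, each of its $t-1$ bends belongs to $S$, since $S$ is connected, meets both the outer region and the last cell of the tail, and no line of sight passes through a bend. Each bend lies in only two cells, so $3N-(t-1)\ge N+C-1$. This proves the claim.

\smallskip
By the two claims, for small $\varepsilon$ every connected covering set of $W_\varepsilon$ satisfies the inequality of Claim~2. This gives the second statement. For the first, $k^2\ge h-2k$ yields
\[
2N\ge(3h-10k+1)+(n-4h-7)\ge n-h-10\sqrt h-6 .
\]
\end{proof}

\section{Conclusion}
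The POCGAGP can be solved in every orthogonal world with $\frac n2-1$ agents, so the number of holes need not appear in the agent budget. For deterministic non-relocating algorithms and every $h\ge1$, this is the best guarantee of the form $\frac n2+f(h)$. When agents may be relocated, the optimal worst-case budget for $h\ge1$ lies between $\frac{n-h}2-O(\sqrt h)$ and $\frac n2-1$. We have not closed this gap, and it remains open whether relocation always saves a number of agents proportional to $h$.

\begin{thebibliography}{10}
\bibitem{abello}
Abello, J., Estivill-Castro, V., Shermer, T., Urrutia, J.: Illumination of orthogonal polygons with orthogonal floodlights. Int. J. Comput. Geom. Appl. \textbf{8}(1), 25--38 (1998)

\bibitem{augustine}
Augustine, J., Ramachandran, S.: Guarding polygons with holes. arXiv:2202.13719 (2022)

\bibitem{benmansour}
Ben Mansour, Y., Meriaux, E.: On learning optimal corners in orthogonal partially observable cooperative guard art galleries. arXiv:2610.06777 (2026)

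\bibitem{fekete}
Fekete, S.P., Schmidt, C.: Polygon exploration with time-discrete vision. arXiv:0807.2358 (2008)

\bibitem{ganguli}
Ganguli, A., Cort\'es, J., Bullo, F.: Visibility-based multi-agent deployment in orthogonal environments. In: Proc. American Control Conference. IEEE (2007)

\bibitem{kkk}
Kahn, J., Klawe, M., Kleitman, D.: Traditional galleries require fewer watchmen. SIAM J. Algebraic Discrete Methods \textbf{4}(2), 194--206 (1983)

\bibitem{meriaux2026}
Meriaux, E., Langevin, L.-R., Wen, S., Ndiaye, N., Dudek, G., Lor\'{\i}a, A.: On the control of mobile ad-hoc agent deployments in partially observed space. arXiv:2609.23060 (2026)

\bibitem{meriaux2025}
Meriaux, E., Wen, S., Langevin, L.-R., Precup, D., Lor\'{\i}a, A., Dudek, G.: On mobile ad hoc networks for coverage of partially observable worlds. arXiv:2512.09495 (2025)

\bibitem{obermeyer}
Obermeyer, K.J., Ganguli, A., Bullo, F.: Multi-agent deployment for visibility coverage in polygonal environments with holes. Int. J. Robust Nonlinear Control \textbf{21}, 1467--1492 (2011)

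\bibitem{pinciu}
Pinciu, V.: Connected guards in orthogonal art galleries. In: Computational Science and Its Applications (ICCSA 2003). LNCS, vol.~2669. Springer (2003)
\end{thebibliography}
\end{document}
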